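\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A spectral dichotomy for quadratic optimization with box constraints under the exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing $x\T Qx+q\T x$ over a box in $\R^n$ is NP-hard, but it takes polynomial time if the symmetric matrix $Q$ is negative semidefinite or has fixed rank. We ask which other conditions on the eigenvalues of $Q$ make the problem tractable for all $q$. Let $r=0$ if $Q$ is negative semidefinite; otherwise let $r$ be the least rank of $Q-\theta I$ over $\theta\le\max(0,\lambda_{\min}(Q))$. The problem can be solved in time $2^{O(r\log(4n/r))}$ times a polynomial. Our main result is a matching reduction for \emph{every} rational spectrum: a 3-SAT formula with up to a small constant times $r\log(4n/r)$ clauses can be turned, in polynomial time, into an instance on the unit cube whose matrix has exactly that spectrum. Under the exponential time hypothesis, a polynomial-time computable sequence of rational spectra therefore defines a polynomially solvable class if $r$ is bounded, and does not if $r\to\infty$. We obtain analogous classifications for binary variables and, when the eigenvalues are polynomially bounded integers, for additive approximation on the unit cube.
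\end{abstract}

\section{Introduction}

\paragraph{The problem.}
This paper studies the problem
\begin{equation}\label{eq:basic}
\max_{x\in\R^n}\ f(x):=x\T Qx+q\T x\quad\text{s.t.}\quad \ux\le x\le\ox ,
\end{equation}
where $Q$ is symmetric and the data are rational, of total bit-size $L$. The \emph{spectrum} of $Q$ is the list $\lambda=(\lambda_1\ge\dots\ge\lambda_n)$ of its eigenvalues. We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_+:=\max(t,0)$, and psd for positive semidefinite.

Several basic facts about \eqref{eq:basic} are statements about the spectrum. The problem is polynomially solvable if $\lambda_1\le0$ \cite{KTK}, and NP-hard even with one positive eigenvalue \cite{PV,OneNeg}. Hlad\'{\i}k, \v{C}ern\'y and Rada \cite{HCR}, extending \cite{AFLS,FFL}, proved it polynomially solvable if the number of nonzero eigenvalues is fixed. Their stated aim was to find tractable classes that are as large as possible.

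These facts leave most spectra undecided. One might hope for tractability when the eigenvalues take few distinct values, or cluster tightly, or decay fast, or when the only positive one is tiny. An ordinary hardness proof does not settle such questions, because it chooses its own spectrum.

\paragraph{The essential rank and our contribution.}
We treat all spectra at once. Call a number $\theta$ \emph{admissible} if $\theta\le\max(0,\lambda_n)$, and define the \emph{essential rank}
\begin{equation}\label{eq:r}
r=r(\lambda):=
\begin{cases}
0&\text{if }\lambda_1\le0,\\
\min\{\rank(Q-\theta I)\mid\theta\text{ admissible}\}&\text{otherwise.}
\end{cases}
\end{equation}
It depends only on $\lambda$. Put $h(n,r):=r\log_2(4n/r)$ and $h(n,0):=0$. This function increases with $r\in[0,n]$, and $2r\le h(n,r)\le2n$.

A small change to the method of \cite{HCR} solves \eqref{eq:basic} in time $2^{2h(n,r)}\poly(L)$ (Theorem~\ref{thm:upper}). Our main result, Theorem~\ref{thm:lower}, is a converse. It is a polynomial-time reduction from 3-SAT that receives the spectrum \emph{as a part of its input}. Given any rational $\lambda$ and a formula with at most $c_0h(n,r(\lambda))$ clauses, where $c_0>0$ is an absolute constant, it returns an equivalent instance on $[0,1]^n$ whose matrix has spectrum exactly $\lambda$.

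Now assume the exponential time hypothesis (ETH), by which 3-SAT with $N$ clauses has no $2^{o(N)}$ algorithm \cite{IPZ}. Prescribe a rational spectrum for each $n$, computable in time $\poly(n)$, and leave the eigenvectors and $q$ free. Then the problem is polynomially solvable if $r$ is bounded, and is not if $r\to\infty$. In the latter case, if $r$ grows by at most a constant factor from one $n$ to the next, the exponent $h(n,r)$ cannot be replaced by $o(h(n,r))$ (Corollary~\ref{cor:dich}). In this sense, concave problems and admissible shifts of the fixed-rank problems of \cite{HCR} are the only tractable classes that eigenvalues can describe.

Here are some examples, for large $n$. The symbol $a^{[k]}$ means $k$ copies of $a$, and $p=\lfloor\log_2n\rfloor$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
spectrum & $r$ & time, under ETH\\ \hline
$\bigl(1,(-1)^{[n-1]}\bigr)$ or $\bigl(2,1^{[n-1]}\bigr)$ & $1$ & polynomial\\
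$\bigl(1,(-1)^{[n-p-1]},(-2)^{[p]}\bigr)$ & $p+1$ & $n^{\Theta(\log n)}$\\
$\bigl(1,\frac12,\frac14,\dots,2^{1-n}\bigr)$ & $n-1$ & $2^{\Theta(n)}$\\
$\bigl(2^{-n},(-1)^{[\lceil n/2\rceil]},(-1-2^{-n})^{[\lfloor n/2\rfloor-1]}\bigr)$ & $\lfloor n/2\rfloor$ & $2^{\Theta(n)}$
\end{tabular}
\end{center}

The same results hold for binary variables, with $\rank(Q-\lambda_nI)$ in place of $r$ (Corollary~\ref{cor:binary}). They all concern exact solutions. In Section~\ref{sec:approx} we show that for polynomially bounded integer spectra, additive approximation on the unit cube is governed in the same way by a second parameter $\tilde r\le r$.

\paragraph{Related work.}
The closest lower bounds are recent. Maximizing a psd form over a cube is W[1]-hard with respect to the rank \cite{Das,DJ}, and under ETH the exponent must grow linearly with the rank; see the overview in \cite{FGHS}. The case $\theta\ge0$ of our Lemma~\ref{lem:A} is a version of that result whose size bound remains useful when the rank is proportional to $n$. Lemma~\ref{lem:B} is the familiar subset-sum argument; compare \cite{CKM,Ferson}. We prove both because we need these precise forms.

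The main construction is Lemma~\ref{lem:C}. It works with a single, arbitrarily small positive eigenvalue, while the other eigenvalues stay arbitrarily close to a given negative number and on a prescribed side of it. Its chain of zigzag maps resembles the nested zigzags of R\"orig, Witte and Ziegler \cite{RWZ}. Piecewise linear circuits were simulated by box-constrained quadratic programs in \cite{Fearnley}, for a different purpose. Lemma~\ref{lem:embed} is an effective, approximate version of a special case of the converse of Cauchy's interlacing theorem, due to Fan and Pall \cite{FP}.

Tractable classes defined by sparsity, such as those of Del Pia and Khajavirad \cite{DK}, restrict the eigenvectors and lie outside our classification.

\section{The algorithm}\label{sec:alg}

For a sign vector $\sigma\in\{-1,0,1\}^n$, consider the linear system
\begin{equation}\label{eq:lp}
\ux\le x\le\ox,\qquad
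x_i=\ox_i\ \text{ if }\sigma_i=1,\qquad
x_i=\ux_i\ \text{ if }\sigma_i=-1,\qquad
\partial_if(x)=0\ \text{ if }\sigma_i=0 .
\end{equation}
The first-order conditions and the identity $f(x)-f(x')=\frac12(\nabla f(x)+\nabla f(x'))\T(x-x')$ give the starting point of \cite{HCR}:

\begin{observation}\label{obs:lp}
Every maximizer of \eqref{eq:basic} solves \eqref{eq:lp} for some $\sigma$. For each $\sigma$, the function $f$ is constant on the solutions of \eqref{eq:lp}.
\end{observation}

As in \cite{HCR}, a hyperplane arrangement supplies a short list of sign vectors.

\begin{theorem}\label{thm:upper}
Problem \eqref{eq:basic} can be solved in time $2^{2h(n,r)}\poly(L)$ and space $\poly(L)$, where $r$ is the essential rank. The polynomials do not depend on $r$.
\end{theorem}

\begin{proof}
If $\lambda_1\le0$, use \cite{KTK}. Otherwise look for an admissible eigenvalue $\theta$ of multiplicity greater than $n/2$. Such an eigenvalue is rational, and square-free factorization of the characteristic polynomial finds it. If there is none, then $r\ge n/2$, and we solve all $3^n\le2^{2h(n,r)}$ systems \eqref{eq:lp}. If there is one, then $r=\rank(Q-\theta I)$.

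If $\theta>0$, then $Q-\theta I$ is psd. Replace each term $\theta x_i^2$ by the affine function that agrees with it at $\ux_i$ and $\ox_i$. The old and new objectives are convex and agree at the vertices of the box. A maximizer of the new one can be moved to a vertex, one coordinate at a time. So we may assume $\theta\le0$.

Write $Q-\theta I=G\T W$ with $G,W\in\Q^{r\times n}$, and let $g_i$ be the $i$th column of $G$. For $y\in\R^r$ put
\[
\sigma_i(y):=\begin{cases}
\phantom{-}1&\text{if }2\theta\ox_i+2g_i\T y+q_i>0,\\
-1&\text{if }2\theta\ux_i+2g_i\T y+q_i<0,\\
\phantom{-}0&\text{otherwise.}
\end{cases}
\]
The first two cases exclude each other since $\theta\le0$. Let $x^*$ be a maximizer and $y=Wx^*$, so that $\partial_if(x^*)=2\theta x_i^*+2g_i\T y+q_i$. If $\sigma_i(y)=1$, this derivative is positive. Conversely, if it is positive, then $x_i^*=\ox_i$ and hence $\sigma_i(y)=1$. The negative case is symmetric. Thus $x^*$ solves \eqref{eq:lp} for $\sigma(y)$.

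The vector $\sigma(y)$ is determined by the signs of $2n$ affine functions on $\R^r$. There is one sign pattern if $r=0$, and otherwise there are at most
\[
\sum_{j\le r}2^j\binom{2n}{j}\le(4en/r)^r\le2^{2h(n,r)}.
\]
We list them by depth-first search, fixing one sign at a time and testing feasibility by linear programming. For each we solve \eqref{eq:lp}, keeping the best point found. By Observation~\ref{obs:lp}, that point is optimal.
\end{proof}

\section{The reduction}\label{sec:red}

Let $\varphi$ be a 3-SAT formula with $N\ge1$ nonempty clauses and at most $3N$ variables. A rational quadratic function $\hat f$ of $m$ variables \emph{encodes $\varphi$ with gap $\gamma>0$} if
\[
\max_{[0,1]^m}\hat f\ge0\ \text{ when $\varphi$ is satisfiable},\qquad
\max_{[0,1]^m}\hat f\le-\gamma\ \text{ otherwise.}
\]
By the \emph{matrix} of $\hat f$ we mean the symmetric matrix of its quadratic part. An encoding is always computed together with a rational gap.

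The plan is to take for $\theta$ the median of the prescribed spectrum, and to encode $\varphi$ by a matrix that differs from $\theta I$ only in ways that the spectrum permits. Sections~\ref{sec:digits}--\ref{sec:embed} carry out the following steps:
\begin{enumerate}
\item rewriting $\varphi$ as a function of few real variables,
\item passing from such functions to problems over a box,
\item encoding $\varphi$ when many eigenvalues are positive,
\item encoding $\varphi$ with a single positive eigenvalue, and
\item extending the matrix to one with the prescribed spectrum.
\end{enumerate}
Section~\ref{sec:main} assembles them.

\subsection{Rewriting the formula}\label{sec:digits}

Fix integers $k,\beta\ge1$ with $3N\le k\beta$, and put $D:=2^\beta$. A \emph{digit vector} is an element of $\{0,\dots,D-1\}^k$. The binary expansions of its entries store a truth assignment.

We form a list of pairs $(l_\nu,S_\nu)$, where $l_\nu\in\mathbb Z^k$ and $S_\nu$ is a nonempty subset of $\{0,\dots,D^3-1\}$. For each unit vector $e_j$, the list contains $(e_j,\{0,\dots,D-1\})$. For each clause, let $j_1,\dots,j_p$, $p\le3$, be the distinct digits that store its variables. The list contains $l=\sum_iD^{i-1}e_{j_i}$, paired with the set of values of $l\T d$ on digit vectors $d$ that satisfy the clause. Note that $l\T d$ determines the digits concerned. We have $\sum_\nu|S_\nu|\le kD+ND^3\le kD^4$. Define
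\[
P(d):=\sum_\nu\dist(l_\nu\T d,S_\nu)^2\quad(d\in\R^k),\qquad\gamma_0:=\frac1{36D^4}.
\]

\begin{observation}\label{obs:P}
If $\varphi$ is satisfiable, then $P$ vanishes at some digit vector. Otherwise $P\ge\gamma_0$ on $\R^k$.
\end{observation}

\begin{proof}
The first claim is clear. If $P(d)<\gamma_0$, then $d$ is within $1/(6D^2)$ of a digit vector $d^*$ in each coordinate. Since $\|l_\nu\|_1\le3D^2$, each integer $l_\nu\T d^*$ has distance less than $1$ from $S_\nu$. So $d^*$ satisfies all clauses.
\end{proof}

For $S=\{t_1<\dots<t_p\}$, put $\delta_i:=t_{i+1}-t_i$ and $b_i:=(t_i+t_{i+1})/2$. Then
\begin{equation}\label{eq:hinge}
-\dist(t,S)^2=\sum_{i<p}2\delta_i(t-b_i)_+-(t-t_1)^2 .
\end{equation}

We also need a differentiable version of $P$. A \emph{wave} is a continuously differentiable, piecewise quadratic function $\psi\colon\R\to\R$ with finitely many pieces and $\psi''=\pm2$ on each. The function
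\[
\psi_S(t):=(t-t_1)^2-2\sum_{i<p}\Bigl[(t-b_i+\tfrac14\delta_i)_+^2-(t-b_i-\tfrac14\delta_i)_+^2\Bigr]
\]
is a wave with $2|S|-2$ breakpoints. It equals $\dist(t,S)^2$ except where $|t-b_i|<\delta_i/4$ for some $i$. There it is smaller by $2(\delta_i/4-|t-b_i|)^2\le\frac12\dist(t,S)^2$. Hence
\begin{equation}\label{eq:smooth}
\tilde P(d):=\sum_\nu\psi_{S_\nu}(l_\nu\T d)\qquad\text{satisfies}\qquad\tfrac12P\le\tilde P\le P .
\end{equation}
Near a zero $d^*$ of $P$, both $P$ and $\tilde P$ are $O(\|d-d^*\|^2)$, so their gradients at $d^*$ vanish.

\subsection{Passing to a box}\label{sec:dual}

In this subsection $\theta\in\{0,-1\}$. Let $X_0:=[0,1]$ and $X_{-1}:=[0,\infty)$, and put $\omega_\theta(t):=\max_{\xi\in X_\theta}(2t\xi+\theta\xi^2)$. Thus $\omega_0(t)=2t_+$ and $\omega_{-1}(t)=t_+^2$. A \emph{potential} is a function given in the form
\begin{equation}\label{eq:pot}
\Phi(u)=\sum_{i=1}^m\omega_\theta(g_i\T u+c_i)-u\T Hu+2a\T u+a_0,
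\end{equation}
with rational data and a nonsingular symmetric matrix $H$. Let $G$ have columns $g_i$. With $\Phi$ we associate the quadratic function
\begin{equation}\label{eq:assoc}
\hat f(x):=\theta x\T x+(Gx+a)\T H^{-1}(Gx+a)+2c\T x+a_0,\qquad x\in X_\theta^m .
\end{equation}
Its matrix is $\theta I+G\T H^{-1}G$. Write $u=(u_0,u')$, where $u_0$ is the first coordinate, and let $H'$ be the principal block of $H$ belonging to $u'$.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(i)] For all $x\in X_\theta^m$ we have $\hat f(x)\le\sup_u\Phi(u)$.
\item[(ii)] If $H'$ is negative definite, then $\hat f(x)\le\sup_{u_0}\inf_{u'}\Phi(u_0,u')$ for all $x\in X_\theta^m$.
\item[(iii)] If all one-sided directional derivatives of $\Phi$ at $u^*$ are nonnegative, then $\hat f(x^*)=\Phi(u^*)$ for some $x^*\in X_\theta^m$. For $\theta=-1$, we have $x_i^*=(g_i\T u^*+c_i)_+$.
\end{enumerate}
\end{lemma}

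\begin{proof}
Put $u_x:=H^{-1}(Gx+a)$ and
\begin{align*}
K(x,u)&:=\theta x\T x+2x\T(G\T u+c)-u\T Hu+2a\T u+a_0\\
&\phantom{:}=\hat f(x)-(u-u_x)\T H(u-u_x).
\end{align*}
Then $\Phi(u)=\max_{x\in X_\theta^m}K(x,u)$. Claim (i) follows from $\hat f(x)=K(x,u_x)\le\Phi(u_x)$. In (ii), every $u$ with the same first coordinate as $u_x$ satisfies $\hat f(x)\le K(x,u)\le\Phi(u)$.

For (iii), the sum in \eqref{eq:pot} is convex in $u$. Its subgradients at $u^*$ are the vectors $2Gx$, where $x$ maximizes $K(\cdot,u^*)$. The assumption says that $2(Hu^*-a)$ is a subgradient. So $u_{x^*}=u^*$ for some maximizer $x^*$, and $\hat f(x^*)=K(x^*,u^*)=\Phi(u^*)$.
\end{proof}

For $\theta=-1$, the orthant must still be replaced by the cube. Our points $u^*$ will have coordinates in $[0,D]$, so $x^*\in[0,R]^m$ for $R:=1+\max_i(D\|g_i\|_1+|c_i|)$. By \emph{rescaling} we mean replacing $\hat f(x)$ with $\hat f(Rx)/R^2$. This keeps the matrix and divides the gap by $R^2$.

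Waves of either sign can be used in a potential, at a controlled cost.

\begin{observation}\label{obs:wave}
Let $\theta=-1$, let $\psi$ be a wave with rational data and $p$ breakpoints, and let $\eta>0$ be the square of a rational number. A term $\pm\frac\eta2\psi(l\T u)$ can be included in \eqref{eq:pot} by adding $p$ columns to $G$. This changes each of $GG\T$ and $H$ by at most $\eta(p+1)\|l\|^2$ in norm.
\end{observation}

\begin{proof}
Up to an affine function, $\pm\frac12\psi(t)$ is the sum of $\pm\frac12t^2$ and one term $\pm(t-b)_+^2$ for each breakpoint $b$. Rewrite the negative terms by $-(t-b)_+^2=(b-t)_+^2-(t-b)^2$. The new columns are $\pm\sqrt\eta\,l$.
\end{proof}

\subsection{Encoding with many positive eigenvalues}\label{sec:many}

In Lemmas~\ref{lem:A}--\ref{lem:C}, the numbers $\theta$ and $\eps$ are rational, with
\begin{equation}\label{eq:eps}
0<\eps\le1,\qquad\text{and}\qquad\eps\le|\theta|\ \text{ if }\theta\ne0 .
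\end{equation}
All three constructions take time polynomial in $k$, $D$ and the bit-sizes of $\theta$ and $\eps$.

\begin{lemma}\label{lem:A}
For every $\theta$, we can encode $\varphi$ with $m\le3kD^4$ variables, gap $\eps(kD)^{-O(1)}$ and matrix $\theta I+E$, where $E$ is psd, $\rank E\le k$ and $\|E\|\le(-\theta)_++\eps$.
\end{lemma}

\begin{proof}
Let $\theta\ge0$. By \eqref{eq:hinge}, $\Phi:=-P$ is a potential built from $\omega_0$, with $m\le kD^4$ and $H=\sum_\nu l_\nu l_\nu\T\succeq I$. By Observation~\ref{obs:P} and Lemma~\ref{lem:dual}(i),(iii), the function \eqref{eq:assoc} encodes $\varphi$ with gap $\gamma_0$. Its matrix is psd, of rank at most $k$ and norm at most $\sum_i\|g_i\|^2=(kD)^{O(1)}$. Multiply the function by $\eps/(1+\sum_i\|g_i\|^2)$ and add $\theta\sum_i(x_i^2-x_i)$. The addition does not change the maximum, since a convex function attains its maximum at a vertex.

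Let $\theta<0$ and $\zeta:=\eps/(8|\theta|)\le\frac18$. We use $\omega_{-1}$ and
\[
\Phi(d):=\sum_{j=1}^k\bigl((d_j)_+^2-d_j^2\bigr)-\frac\eta2\tilde P(d),
\]
where $\eta$ is the largest power of $\frac14$ with $6kD^8\eta\le\zeta$. Since $\|l_\nu\|^2\le3D^4$, Observation~\ref{obs:wave} gives $\|GG\T-I\|\le\zeta$, $\|H-I\|\le\zeta$ and $m\le3kD^4$. So $G\T H^{-1}G$ is psd, of rank at most $k$ and norm at most $(1+\zeta)/(1-\zeta)\le1+8\zeta$.

By \eqref{eq:smooth}, $\Phi\le-\eta P/4$. At a satisfying digit vector, $\Phi$ and its gradient vanish. Apply Lemma~\ref{lem:dual}(i),(iii), rescale, and multiply by $|\theta|$. The gap is $|\theta|\eta\gamma_0/(4R^2)$, where $R=O(D^3)$.
\end{proof}

\begin{lemma}\label{lem:B}
For $\theta>0$ and an integer $k'$ with $1\le k'\le k$, we can encode $\varphi$ with $m\le5N$ variables, gap $\eta:=\eps/(k'm\,16^{\lceil N/k'\rceil})$ and matrix $\theta I-E$, where $E$ is psd, $\rank E\le k'$ and $\|E\|\le\eps$.
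\end{lemma}

\begin{proof}
Give each clause two binary slack variables, and require that they and the number of true literals add up to $3$. These $N$ linear equations have a binary solution if and only if $\varphi$ is satisfiable. At a binary point, their residuals are integers of absolute value at most $3$.

Split the equations into at most $k'$ groups of size at most $\lceil N/k'\rceil$. Let $w_j(x)$ be the sum of the residuals in group $j$ with weights $1,4,16,\dots$. At a binary point, $w_j$ vanishes only if all its residuals do. Each variable has a coefficient of absolute value at most $4^{\lceil N/k'\rceil}$ in $w_j$. Thus
\[
\hat f(x):=\theta\sum_i(x_i^2-x_i)-\eta\sum_jw_j(x)^2
\]
has a matrix of the stated form. It is convex because $\eps\le\theta$. So its maximum is attained at a vertex, and is $0$ if $\varphi$ is satisfiable and at most $-\eta$ otherwise.
\end{proof}

\subsection{Encoding with a single positive eigenvalue}\label{sec:single}

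With one positive eigenvalue, only one direction is available for a nonconvex choice. We therefore pack all digits into a single number $u_0$, and let further variables $u_1,\dots,u_k$ strip them off one at a time. Each step is enforced by the gap in Young's inequality for a pair of conjugate functions. This gap vanishes along a whole zigzag curve, so the steps do not favour one digit vector over another.

\begin{lemma}\label{lem:C}
Let $\theta=0$ and $s=-1$, or let $\theta<0$ and $s\in\{-1,1\}$. We can encode $\varphi$ with $m\le3kD^4$ variables and matrix $\theta I+E_0+sE_1$, where $E_0$ and $E_1$ are rational and psd, and
\[
\rank E_0\le1,\qquad\|E_0\|\le|\theta|+\eps,\qquad\rank E_1\le k,\qquad\|E_1\|\le\eps .
\]
\end{lemma}

\begin{proof}
\emph{Common setting.} Let $0<\rho\le1$ be a parameter and $\Delta_j:=(\rho/(2D))^j$. For $u=(u_0,\dots,u_k)$, define a linear map $d(u)\in\R^k$ by
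\begin{equation}\label{eq:strip}
u_{j-1}=\Delta_j\,d_j(u)+u_j/\rho,\qquad j=1,\dots,k .
\end{equation}
The \emph{lift} $u^*$ of a digit vector $d^*$ is given by $u_k^*=\Delta_{k+1}$ and $d(u^*)=d^*$. Downward induction on $j$ gives $0<u_j^*<D\Delta_{j+1}$. Hence $u^*\in(0,1)^{k+1}$ and
\begin{equation}\label{eq:lift}
0<u_j^*/\rho<\Delta_j/2,\qquad j=1,\dots,k .
\end{equation}

In both cases below, $H=\begin{pmatrix}h_{00}&w\T\\ w&H'\end{pmatrix}$ will satisfy $sH'\succ0$ and $\kappa:=h_{00}-w\T H'^{-1}w>0$. Let $v$ be the vector $(1,-H'^{-1}w)$, and let $G'$ be $G$ without its first row. Block inversion gives
\begin{equation}\label{eq:schur}
G\T H^{-1}G=E_0+sE_1,\qquad E_0:=\frac1\kappa\,G\T vv\T G,\qquad E_1:=(G')\T(sH')^{-1}G' .
\end{equation}
These matrices are psd and have the required ranks.

\medskip
\emph{The case $\theta=0$.} Take $\rho=1$. For $\Delta=\Delta_j$, define
\[
\chi(t):=\Delta\sum_{i=0}^{D-1}(t-i\Delta)_+,\qquad
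\bar\chi(t):=\Delta\sum_{i=1}^{D-1}(t-i\Delta)_+,
\]
\[
F_j(y,z):=\chi(y-z)+\bar\chi(y+z)-(y-z)(y+z).
\]
For $0\le i\le D-1$, the subdifferential $\partial\chi(i\Delta)$ is $[i\Delta,(i+1)\Delta]$, and on this interval $\bar\chi(t)=i\Delta t-\chi(i\Delta)$. So $\bar\chi$ agrees with the convex conjugate of $\chi$ on $[0,D\Delta]$, which is the range of $\partial\chi$. By the Fenchel--Young inequality,
\[
F_j(y,z)\ge0\ \text{ if }y+z\in[0,D\Delta],\qquad
F_j(y,z)=0\ \text{ if }y+z\in\partial\chi(y-z).
\]
This has two consequences.
\begin{enumerate}
\item[(a)] For every $y$ there is a $z$ with $F_j(y,z)=0$. Indeed, the minimizer $t$ of $\chi(t)+\frac12(t-2y)^2$ satisfies $2y-t\in\partial\chi(t)$, and we take $z=y-t$.
\item[(b)] For a lift $u^*$, the point $(y,z)=(u_{j-1}^*,u_j^*)$ is a local minimizer of $F_j$ with value $0$. Indeed, by \eqref{eq:strip} and \eqref{eq:lift}, $y-z=d_j^*\Delta$ and $d_j^*\Delta<y+z<(d_j^*+1)\Delta$.
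\end{enumerate}
Put
\[
\Phi(u):=\sum_{j=1}^k(k+1-j)\,F_j(u_{j-1},u_j)-\eta P(d(u)).
\]
By \eqref{eq:hinge}, this has the form \eqref{eq:pot} with $m\le2kD+kD^4\le3kD^4$. The quadratic terms of the sum telescope to $-ku_0^2+\sum_{j\ge1}u_j^2$. Thus $H=\diag(k,-1,\dots,-1)+\eta M$ with $M$ psd. Choose $\eta>0$ with $\eta\|M\|\le\frac12$. Then $H'\prec0$ and $\kappa\ge h_{00}>0$.

If $\varphi$ is unsatisfiable, take any $u_0$ and choose $u_1,\dots,u_k$ successively by (a). Then $\Phi(u)\le-\eta\gamma_0$, so $\hat f\le-\eta\gamma_0$ by Lemma~\ref{lem:dual}(ii). If $\varphi$ is satisfiable, let $u^*$ be the lift of a satisfying digit vector. By (b), $\Phi(u^*)=0$ and all directional derivatives of $\Phi$ at $u^*$ are nonnegative. So $\hat f$ attains the value $0$ by Lemma~\ref{lem:dual}(iii). Multiplying $\hat f$ by a small positive constant gives the bounds on the norms.

\medskip
\emph{The case $\theta<0$.} Now $\rho<1$ will be small. Fix $j$ and let
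\[
Z(y):=\dist\bigl(y,\{0,\Delta_j,\dots,(D-1)\Delta_j\}\bigr).
\]
This function has slopes $\pm1$ and $2D-1$ breakpoints. The equation
\[
\pi\bigl(y+\rho Z(y)\bigr)=y-\rho Z(y)
\]
defines an increasing piecewise linear bijection $\pi$ of $\R$ with $\pi(0)=0$. Put
\[
F_j(y,z):=\frac{1-\rho^2}{2}\left[\int_0^{y+z}\pi+\int_0^{y-z}\pi^{-1}-(y+z)(y-z)\right].
\]
By Young's inequality $F_j\ge0$, with equality exactly when $y-z=\pi(y+z)$, that is, when $z=\rho Z(y)$. So (a) holds again. So does (b), since $Z(u_{j-1}^*)=u_j^*/\rho$ by \eqref{eq:strip} and \eqref{eq:lift}.

The slopes of $\pi$ and $\pi^{-1}$ are $(1\mp\rho)/(1\pm\rho)$. After multiplication by $(1-\rho^2)/2$ they become $(1+\rho^2)/2\mp\rho$. Collecting the quadratic terms, we obtain
\begin{equation}\label{eq:gadget}
F_j(y,z)=z^2+\rho^2y^2+\frac\rho2\,\psi_j(y+z)+\frac\rho2\,\bar\psi_j(y-z),
\end{equation}
where $\psi_j$ and $\bar\psi_j$ are waves with $2D-1$ breakpoints each. Thus $F_j$ enforces a zigzag, although its Hessian is close to that of $z^2$. Put
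\[
\Phi(u):=(u_0)_+^2-u_0^2-s\sum_{j=1}^kF_j(u_{j-1},u_j)-\frac\eta2\tilde P(d(u)).
\]

Let $\zeta:=\eps/(8|\theta|)\le\frac18$, and let $\rho$ and $\eta$ be powers of $\frac14$. By Observation~\ref{obs:wave}, $\Phi$ has the form \eqref{eq:pot} with $m\le1+2k(2D-1)+2kD^4\le3kD^4$. The last three terms of \eqref{eq:gadget}, summed over $j$, change $GG\T$ and $H$ by at most $9kD\rho$ in norm. Choose the largest $\rho$ for which this is at most $\zeta/2$. Then choose the largest $\eta$ for which Observation~\ref{obs:wave} bounds the effect of $\tilde P(d(u))$ by $\zeta/2$. Both numbers have polynomial bit-size, and
\[
\|GG\T-\diag(1,0,\dots,0)\|\le\zeta,\qquad\|H-\diag(1,s,\dots,s)\|\le\zeta .
\]
It follows that $sH'\succ0$, $\|H'^{-1}\|\le2$, $\|w\|\le\zeta$, $\|v\|^2\le2$ and $\kappa\ge1-2\zeta$. Hence, in \eqref{eq:schur},
\[
\|E_0\|=\frac{v\T GG\T v}{\kappa}\le\frac{1+2\zeta}{1-2\zeta}\le1+8\zeta,\qquad\|E_1\|\le2\zeta .
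\]

Suppose that $\varphi$ is unsatisfiable. If $s=1$, then $\Phi\le-\eta\gamma_0/4$ everywhere, and we use Lemma~\ref{lem:dual}(i). If $s=-1$, then by (a) every $u_0$ extends to a point with $\Phi(u)\le-\eta\gamma_0/4$, and we use Lemma~\ref{lem:dual}(ii). In both cases $\hat f\le-\eta\gamma_0/4$ on the orthant.

Suppose that $\varphi$ is satisfiable, and let $u^*$ be the lift of a satisfying digit vector. We have $u_0^*>0$, and the functions $F_j$ are differentiable. So (b) gives $\Phi(u^*)=0$ and $\nabla\Phi(u^*)=0$, and $\hat f$ attains the value $0$ by Lemma~\ref{lem:dual}(iii). It remains to rescale and to multiply by $|\theta|$.
\end{proof}

\subsection{Prescribing the spectrum}\label{sec:embed}

Let $\lambda\in\Q^n$ be a spectrum, $\Lambda:=\diag(\lambda)$ and $\theta:=\lambda_{\lceil n/2\rceil}$. A rational triple $(Q,q,\tau)$ is a \emph{$\lambda$-instance for $\varphi$ with gap $\gamma>0$} if $Q$ is symmetric with spectrum $\lambda$, and the maximum of $x\T Qx+q\T x$ on $[0,1]^n$ is at least $\tau$ when $\varphi$ is satisfiable and at most $\tau-\gamma$ otherwise.

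\begin{lemma}\label{lem:embed}
Suppose we are given an encoding of $\varphi$ with gap $\gamma$, with $m\le n/8$ variables, and with matrix
\begin{equation}\label{eq:fit}
B=\theta I+\sum_{j\in J}(\lambda_j-\theta)Z_j ,
\end{equation}
where $|J|\le n/8$, the $Z_j$ are rational psd matrices of rank at most one, and $\|\sum_jZ_j\|<1$. Then a $\lambda$-instance for $\varphi$ with gap $\gamma/3$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Outside $J$, choose $m$ disjoint pairs of indices $i\le\lceil n/2\rceil<i'$. For each pair, take a rational $t\in[0,1]$ with $t\lambda_i+(1-t)\lambda_{i'}=\theta$, and form the vector $\sqrt t\,e_i+\sqrt{1-t}\,e_{i'}$. The $n\times m$ matrix $Y$ with these columns satisfies $Y\T Y=I$ and $Y\T\Lambda Y=\theta I$.

Write $Z_j=z_jz_j\T$, and let $I-\sum_jZ_j=T\T T$ be the Cholesky factorization. Put $V:=YT+\sum_{j\in J}e_jz_j\T$. The rows of $Y$ indexed by $J$ are zero, so
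\[
V\T V=I,\qquad V\T\Lambda V=\theta T\T T+\sum_{j\in J}\lambda_jZ_j=B .
\]
The entries of $V$ are signed square roots of rational numbers that can be computed in polynomial time.

We now round $V$ without changing the spectrum. At most $3n/8$ rows of $V$ are nonzero. So there is an $n\times m$ matrix $V_0$ whose columns are distinct unit vectors $e_i$, with $V_0\T V=0$. The matrix $A:=VV_0\T-V_0V\T$ is skew-symmetric, with $AV_0=V$ and $AV=-V_0$. Its Cayley transform
\[
U(A):=(I-A)^{-1}(I+A)=2(I-A)^{-1}-I
\]
is orthogonal, and $U(A)V_0=V$ because $(I+A)V_0=(I-A)V$.

Round $A$ to a rational skew-symmetric matrix $\tilde A$, and put $Q:=U(\tilde A)\T\Lambda\,U(\tilde A)$. This matrix is rational and has spectrum exactly $\lambda$. Both $(I-A)^{-1}$ and $(I-\tilde A)^{-1}$ have norm at most $1$, so $\|U(A)-U(\tilde A)\|\le2\|A-\tilde A\|$. Polynomially many bits of precision therefore ensure
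\[
\|V_0\T QV_0-B\|\le4\|\Lambda\|\,\|A-\tilde A\|\le\frac{\gamma}{3m}.
\]

Give the $m$ variables selected by $V_0$ the linear coefficients of the encoding $\hat f$. Give all other variables the coefficient $-2n\|\Lambda\|$. Their partial derivatives are then nonpositive on $[0,1]^n$, so they can be fixed at $0$. On the remaining face, the objective differs from $\hat f-\hat f(0)$ by at most $\gamma/3$. Take $\tau:=-\hat f(0)-\gamma/3$.
\end{proof}

To reach the form \eqref{eq:fit}, we use the following remark. Let $E$ be rational and psd with $\rank E\le|J|$, let $s=\pm1$, and let $s(\lambda_j-\theta)\ge\mu>0$ for all $j\in J$. Symmetric Gaussian elimination splits $E$ into $|J|$ rational psd matrices of rank at most one. Dividing them by the numbers $|\lambda_j-\theta|$, we get
\begin{equation}\label{eq:assign}
sE=\sum_{j\in J}(\lambda_j-\theta)Z_j,\qquad\Bigl\|\sum_{j\in J}Z_j\Bigr\|\le\frac{\|E\|}{\mu}.
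\end{equation}
We call this \emph{assigning $E$ to $J$}.

\subsection{The dichotomy}\label{sec:main}

Algorithm~\ref{alg:red} collects the steps. There, $\mu$ is the least nonzero value of $|\lambda_j-\theta|$, and $\eps$ must satisfy \eqref{eq:eps} and
\begin{equation}\label{eq:eps2}
\frac{|\theta|+\eps}{|\theta|+\lambda_1}+\frac\eps\mu<1 .
\end{equation}
When $\lambda_1>0$, this linear inequality holds at $\eps=0$, so a suitable $\eps$ of polynomial bit-size is easy to find. We put $c_0:=1/14400$; no attempt was made to optimize this constant.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\REQUIRE a spectrum $\lambda\in\Q^n$, $r:=r(\lambda)$, a formula $\varphi$ with $N\le c_0h(n,r)$ clauses
\STATE \textbf{if} $r<400$ \textbf{then} decide $\varphi$ by enumeration and return a trivial instance\label{st:small}
\STATE $k:=\lfloor r/400\rfloor$; let $D=2^\beta$ be the largest power of two with $24kD^4\le n$
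\STATE $\theta:=\lambda_{\lceil n/2\rceil}$; choose $\eps$
\STATE \textbf{if} $\theta>0$ and $\lambda_n<\theta$ \textbf{then} encode $\varphi$ by Lemma~\ref{lem:B} with $k'=1$\label{st:B}
\STATE \textbf{else if} $\theta\ge0$ and $\lambda_k>\theta$ \textbf{then} encode $\varphi$ by Lemma~\ref{lem:A}\label{st:A}
\STATE \textbf{else} encode $\varphi$ by Lemma~\ref{lem:C}, with $s=1$ if $\lambda_{k+1}>\theta$ and $s=-1$ otherwise\label{st:C}
\RETURN the $\lambda$-instance given by Lemma~\ref{lem:embed}
\end{algorithmic}
\caption{The reduction}\label{alg:red}
\end{algorithm}

\begin{theorem}\label{thm:lower}
Given any spectrum $\lambda\in\Q^n$ and any 3-SAT formula $\varphi$ with at most $c_0h(n,r(\lambda))$ clauses, Algorithm~\ref{alg:red} computes a $\lambda$-instance for $\varphi$ in time polynomial in $n$ and the bit-size of $\lambda$.
\end{theorem}

\begin{proof}
If $r<400$, then $2^{3N}\le4n$, so step~\ref{st:small} takes polynomial time. It returns $Q=\Lambda$ and $q_i=-\|\Lambda\|$, for which the maximum is $0$, together with $\tau=0$ or $\tau=1$.

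Let $r\ge400$. Then $\lambda_1>0$ and $400k\le r\le800k$. Since $24k\cdot2^4\le n$, we have $\beta\ge1$. By the maximality of $D$, we have $n<384kD^4$, so $4n/r<4D^4$ and
\[
h(n,r)\le800k(4\beta+2)\le4800k\beta .
\]
Thus $3N\le k\beta$, as Section~\ref{sec:digits} requires. Each encoding has at most $\max(5N,3kD^4)=3kD^4\le n/8$ variables. We check the remaining hypotheses of Lemma~\ref{lem:embed}, always with $|J|\le k+1\le n/8$.

In step~\ref{st:B}, assign $E$ to $\{n\}$. In step~\ref{st:A}, assign $E$ to $\{1,\dots,k\}$. In both cases $\|\sum_jZ_j\|\le\eps/\mu<1$.

In step~\ref{st:C}, the test of step~\ref{st:B} has failed. So $\theta$ is admissible, and at least $r$ eigenvalues differ from it. If $\theta$ were positive, they would all exceed $\theta$, and step~\ref{st:A} would have applied. Hence $\theta\le0$. If $\theta=0$, then $\lambda_k\le0$ and so $s=-1$. Therefore Lemma~\ref{lem:C} applies.

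Assign $E_0$ to $\{1\}$, using $\lambda_1-\theta=|\theta|+\lambda_1$ in \eqref{eq:assign}. If $s=1$, assign $E_1$ to $\{2,\dots,k+1\}$. If $s=-1$, at most $k$ eigenvalues exceed $\theta$, so at least $r-k\ge k$ lie below it, and we assign $E_1$ to $\{n-k+1,\dots,n\}$. Then $\|\sum_jZ_j\|<1$ by \eqref{eq:eps2}.
\end{proof}

\begin{corollary}\label{cor:dich}
Let $\lambda^{(n)}\in\Q^n$, $n\ge1$, be spectra computable in time $\poly(n)$, and let $r_n:=r(\lambda^{(n)})$. Consider the instances of \eqref{eq:basic} whose matrix has one of these spectra.
\begin{enumerate}
\item[(i)] If $r_n$ is bounded, they can be solved in polynomial time.
\item[(ii)] If $r_n\to\infty$ and ETH holds, they cannot. If, in addition, $r_{n+1}=O(r_n)$, they cannot be solved in time $2^{o(h(n,r_n))}\poly(L)$.
\item[(iii)] If $r_n\ge n^\delta$ for some $\delta>0$ and all large $n$, solving them is NP-hard.
\end{enumerate}
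Claims (ii) and (iii) hold already for the box $[0,1]^n$.
\end{corollary}

\begin{proof}
Claim (i) follows from Theorem~\ref{thm:upper}. Given a formula with $N$ clauses, take the least $n$ with $c_0h(n,r_n)\ge N$ and apply Theorem~\ref{thm:lower}. This takes time $\poly(n)$. In (iii), $n=\poly(N)$.

In (ii), the monotonicity of $h$ in $r$ gives $h(n,r_n)/\log n\to\infty$. Since $c_0h(n-1,r_{n-1})<N$, we get $n=2^{o(N)}$. If $r_n=O(r_{n-1})$, then also $h(n,r_n)=O(h(n-1,r_{n-1}))=O(N)$. Either of the excluded algorithms would thus decide the formula in time $2^{o(N)}$.
\end{proof}

A stronger hypothesis removes the need for a computable sequence. Suppose that, for some $\delta>0$ and all large $N$, 3-SAT with $N$ clauses requires Boolean circuits of size $2^{\delta N}$. Take \emph{any} set of rational spectra whose bit-sizes are polynomial in $n$. Then the corresponding instances are polynomially solvable if and only if $r$ is bounded on the set. Indeed, a polynomial algorithm and Theorem~\ref{thm:lower} give circuits of size $\poly(n)$ for $N=\lfloor c_0h(n,r)\rfloor$, and $\log n=o(N)$ along any sequence with $r\to\infty$.

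\begin{corollary}\label{cor:binary}
Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:dich} hold for maximization over $\{0,1\}^n$, with $r$ replaced by $\rank(Q-\lambda_nI)$.
\end{corollary}

\begin{proof}
Adding $t\sum_i(x_i^2-x_i)$ shifts the spectrum by $t$ and changes no value on $\{0,1\}^n$. Take a rational $t>-\lambda_n$. The shifted objective is convex, so its maxima over $\{0,1\}^n$ and $[0,1]^n$ agree. Its essential rank is $\rank(Q-\lambda_nI)$.
\end{proof}

\section{Approximate solutions}\label{sec:approx}

The gaps in Theorem~\ref{thm:lower} may be exponentially small. We now ask which spectra remain hard when a small additive error is allowed. To fix the scale, we use the unit cube and integer eigenvalues. Define
\[
\tilde r=\tilde r(\lambda):=\min\Bigl\{\,\#\{i\mid\lambda_i>0\},\ \min_{\theta\in\R}\rank(Q-\theta I)\Bigr\}.
\]
Clearly $\tilde r\le r$. Part (i) below combines the grid method of Vavasis \cite{Vav} with knapsack-type dynamic programming. Part (ii) is its converse.

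\begin{theorem}\label{thm:approx}
Let the spectrum $\lambda$ be integral and the box be $[0,1]^n$.
\begin{enumerate}
\item[(i)] For rational $\alpha>0$, a feasible point whose value is within $\alpha$ of the maximum can be found in time $(2+n\|Q\|/\alpha)^{O(\tilde r+1)}\poly(L)$.
\item[(ii)] Given $\lambda$ and a 3-SAT formula with at most $c_0h(n,\tilde r(\lambda))$ clauses, a $\lambda$-instance for the formula with gap $n^{-c_1}$ can be computed in polynomial time. Here $c_1$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Assume $Q\ne0$, and put $\delta:=1/\lceil30n^3\|Q\|/\alpha\rceil$. Compute an orthogonal basis of rational eigenvectors $v_j$ with $1\le\|v_j\|\le2$. For $|\theta|\le\|Q\|$, we have
\[
x\T Qx=\theta x\T x+\sum_jb_j(v_j\T x)^2,\qquad b_j:=\frac{\lambda_j-\theta}{\|v_j\|^2},\qquad|b_j|\le2\|Q\| .
\]

Suppose that $\tilde r$ is the number of positive eigenvalues, and take $\theta=0$. For $b_j>0$, replace $(v_j\T x)^2$ by $2y_jv_j\T x-y_j^2$, where $y_j$ is a multiple of $\delta$ in $[-2n,2n]$. Each choice of $y$ gives a concave minorant of $f$. At a maximizer of $f$, one of these minorants is within $n\|Q\|\delta^2\le\alpha$ of $f$. Maximize them all by \cite{KTK}, and return the best point.

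Otherwise take for $\theta$ the most frequent eigenvalue, so that $\tilde r$ of the $b_j$ are nonzero. Restrict each $x_i$ to multiples of $\delta$. This loses at most $n\|Q\|\delta^2$, since at a maximizer the partial derivatives vanish in the fractional coordinates. Round the entries of the $v_j$ to multiples of $\delta$, which changes the objective by at most $10n^3\|Q\|\delta$. The partial sums of each $v_j\T x$ are now multiples of $\delta^2$ in $[-3n,3n]$. Dynamic programming over the coordinates finds, for each value of the $\tilde r$ sums, the maximum of the separable part $\theta x\T x+q\T x$. The total loss is at most $21n^3\|Q\|\delta\le\alpha$.

(ii) Follow the proof of Theorem~\ref{thm:lower} with $\tilde r$ in place of $r$ and with $\eps=\frac12$. Only the choice of the encoding changes. At least $\tilde r$ eigenvalues are positive, and at least $\tilde r$ differ from the median $\theta$.

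If $\lambda_k>\theta_+$, use Lemma~\ref{lem:A} and assign $E$ to $\{1,\dots,k\}$. By integrality, $\lambda_k-\theta\ge(-\theta)_++1>\|E\|$, as Lemma~\ref{lem:embed} requires. Otherwise $\theta>0$, because $\lambda_k>0$, and at least $k$ eigenvalues are at most $\theta-1$. Use Lemma~\ref{lem:B} with $k'=k$, and assign $E$ to these. Here $16^{\lceil N/k\rceil}\le16^\beta=D^4$. In both cases the gap is $(kD)^{-O(1)}$, and $kD\le n$.
\end{proof}

The argument of Corollary~\ref{cor:dich} now gives the second threshold.

\begin{corollary}\label{cor:approx}
In the setting of Corollary~\ref{cor:dich}, let the eigenvalues be integers of absolute value $\poly(n)$, and let the box be $[0,1]^n$. If $\tilde r(\lambda^{(n)})$ is bounded, the maximum can be approximated within any additive error $\alpha$ in time $\poly(L,1/\alpha)$. If $\tilde r(\lambda^{(n)})\to\infty$ and ETH holds, it cannot.
\end{corollary}

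\section{Concluding remarks}

Under ETH and the assumptions of Corollary~\ref{cor:approx}, we have found three regimes. If $r$ is bounded, the problem is polynomially solvable. If $r\to\infty$ while $\tilde r$ stays bounded, it is not, but it has a fully polynomial additive approximation scheme. If $\tilde r\to\infty$, it has no such scheme either. Further tractable classes must therefore use more than the eigenvalues, for example the sparsity pattern or the signs of the entries.

The classification allows an arbitrary linear term, and this matters. For $q=0$, the problem on the unit cube is polynomially solvable whenever $Q$ has only one positive eigenvalue \cite{OneNeg}. We have not classified the spectra for this homogeneous problem. Nor have we determined the exact dependence on the accuracy $\alpha$ when the eigenvalues are clustered at several scales.

\end{document}
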